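# Exact Horizon-Free Guarantees for Partial Plug-and-Play Upgrades of Multi-LLM Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Teams of language models are often upgraded only in part. Some agents are replaced, or a new model is projected, state by state, into a KL trust region around the old one. We ask whether the resulting team behaves like something between the old team and the fully upgraded one, and we determine exactly how far it can stray. If the two teams' transcripts are at total variation distance $\varepsilon\le 1/2$, every partial upgrade is within $\frac{\varepsilon}{2}(3+\ln\frac1{2\varepsilon})$ of both. This holds for every horizon and team size, and it cannot be improved for any $\varepsilon$. Known horizon-free arguments give $O(\sqrt\varepsilon)$. We also find the exact worst-case score, given $\varepsilon$ and the scores of the two teams. For the Stage-0 projection of Sequential Agent Tuning with radius $\delta$, the worst-case amplification of $\varepsilon$ is $(\frac12+o(1))\ln\frac1\delta$, so it grows as the trust region shrinks. Using one Lagrange multiplier for all states removes the amplification.

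## 1 Introduction

Sequential Agent Tuning (SAT), introduced by Xie, Xu, Fan and Liu [1], trains a team of language models one agent at a time under per-state KL constraints. It also lets a stronger pretrained model be plugged in. A *Stage-0 projection* first replaces the new model, at each state, by a geometric mixture of the new and old models that lies inside the trust region. Both operations produce a team assembled from pieces of an old team and a new one. This raises a question: *if the complete upgrade changes the team's behavior only a little, how much can a partial upgrade change it?*

Existing tools leave two gaps. First, trust-region bounds run in the opposite direction: they pass from small local changes to a small global change, with factors that depend on the horizon and team size. Second, closeness of the two teams says little about histories that neither visits, and a partial upgrade can steer toward exactly those histories.

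We answer the question by following the likelihood ratios of the old and new teams relative to the partial upgrade. They are two positive martingales that, once each action is split into binary choices, never move in the same direction. The resulting extremal problem can be solved exactly. Our contributions are as follows.

- We determine the exact worst-case distance and score of a partial upgrade, for any horizon, team size and activation pattern (Secs. 4.1–4.4).
- We show that Stage-0 with radius $\delta$ can amplify the distance between the teams by a factor $(\frac12+o(1))\ln\frac1\delta$, and by no more (Sec. 4.5).
- We give a variant of Stage-0 that obeys the same per-state constraints and has no amplification (Sec. 5).

## 2 Related Work

**Trust regions and plug-and-play replacement.** Monotonic improvement bounds go back to Kakade and Langford [2] and Schulman et al. [3]. SAT [1] and its successor TeamTR [4] show that their certificates apply to the updates made *after* a replacement. TeamTR notes that this does not guarantee that the replacement itself preserves the return. We study that step and measure it against the complete upgrade.

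**Comparing interactive transcripts.** The closest result we know is the Pythagorean lemma of Bar-Yossef, Jayram, Kumar and Sivakumar [5]; see also Jayram [6]. Write $h^2(P,Q)=1-\sum\sqrt{PQ}$. For two-party protocols, the lemma implies $h^2(\Pi_{xy},\Pi_{x'y})\le2h^2(\Pi_{xy},\Pi_{x'y'})$. In our setting it bounds the effect of replacing a subset of the agents by $2\sqrt\varepsilon$. We obtain the optimal bound in total variation and also cover mixtures. Maurer and Pietrzak [7] meet an $\varepsilon\ln(1/\varepsilon)$ term in a different problem, relating distinguishing advantage to the probability of a monotone bad event.

**Sharp martingale inequalities.** We use Burkholder's method of special functions [8] and the technique of integrating weak-type functions, as presented by Osękowski [9]. The logarithmic piece of our function has the form familiar from sharp logarithmic inequalities for martingale transforms, such as those of Bañuelos and Osękowski [10]. Our examples are bi-martingales in the sense of Aumann and Hart [11] and resemble the staircase laminates of Conti, Faraco and Maggi [12]. What we add is the reduction of agent swaps and KL projections to a problem on the positive quadrant, its exact solution, and the dependence on the radius.

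## 3 Preliminaries

**Environment and policies.** As in [1], $n$ agents act in a discounted MDP under a product policy, and each state activates some subset of them. States are countable and action sets are finite. Policies may depend on the history. Like softmax policies, they give positive probability to every available action.

The episode stops with probability $1-\gamma$ after each step, leaving a finite *transcript* $\tau$. A *score* is any function $f(\tau)\in[0,1]$. For rewards in $[0,1]$, the last reward of the episode is a score whose mean is $1-\gamma$ times the discounted return.

Listing simultaneous actions one at a time turns an episode into a path in a tree. Each internal node $h$ is either a chance node, common to all teams, or a decision node of one agent. Our upper bounds use only this tree and the fact that episodes end almost surely under every policy. They therefore also cover fixed horizons and subtrees.

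**Old, new and blended teams.** At a decision node, the old team plays $p$ and the new team plays $q$. An agent that is not being upgraded has $q=p$. A distribution $\pi$ is a *blend* of $p$ and $q$ if the actions can be ordered so that $\pi/p$ is nondecreasing and $\pi/q$ is nonincreasing. Ordering by $q/p$ shows that for $w\in[0,1]$ both

$$(1-w)p+wq\qquad\text{and}\qquad g_w=\frac{p^{1-w}q^w}{Z(w)},\quad Z(w)=\sum_a p(a)^{1-w}q(a)^w\le1,$$

are blends. A *blended team* plays some blend at every decision node. Examples include all subset replacements, and hence all intermediate teams of a SAT stage.

Let $P,Q,R$ be the transcript laws of the old, new and blended teams, and let $J_P,J_Q,J_R$ be their mean scores. We write $P(h)$ for the probability of reaching $h$. Put

$$\varepsilon=D_{\rm TV}(P,Q),\qquad C=\min(P,Q),\qquad z=\sum_\tau C(\tau)f(\tau).$$

We assume $\varepsilon>0$. Both $P-C$ and $Q-C$ have mass $\varepsilon$, so

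$$(\max(J_P,J_Q)-\varepsilon)_+\le z\le1-\varepsilon. \tag{1}$$

**Stage-0 projection.** Stage-0 minimizes $D_{\rm KL}(\pi\|q)$ subject to $D_{\rm KL}(\pi\|p)\le\delta$ at each state. The solution is $g_w$ with $w=1/(1+\lambda)$, where $\lambda$ is that state's Lagrange multiplier [1, Sec. 5]. Since

$$\tfrac{d}{dw}D_{\rm KL}(g_w\|p)=w\operatorname{Var}_{g_w}\!\big(\ln\tfrac qp\big)\ge0, \tag{2}$$

this $w$ is the largest feasible weight in $[0,1]$. Applying Stage-0 to every upgraded agent gives a blended team, which we call the *Stage-0 team of radius $\delta$*.

## 4 Theoretical Framework

We state the guarantee first and then develop its ingredients. The three longer proofs are sketched here and given in full in the Appendix.

### 4.1 Main Theoretical Guarantee

**Statement (any horizon, any team size, any blend).** Every blended team is within total variation distance

$$\omega(\varepsilon)=\begin{cases}\dfrac\varepsilon2\Big(3+\ln\dfrac1{2\varepsilon}\Big),&\varepsilon\le\frac12,\\[2mm]1-(1-\varepsilon)^2,&\varepsilon\ge\frac12,\end{cases}$$

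of both the old and the new team. For $\varepsilon\le1/2$ and every score,

$$J_R-J_P\ \ge\ \underbrace{(J_Q-J_P)_+}_{\text{gain of the full upgrade}}-\underbrace{\varepsilon}_{\text{disagreement}}-\underbrace{\frac\varepsilon2\ln\frac e{2\varepsilon}}_{\text{switching penalty}}.$$

More precisely, $J_R\ge\Psi_\varepsilon(z)$, where

$$\Psi_\varepsilon(z)=\max_{0<\theta\le1}\big[(1-\theta)\zeta_\theta+\theta\zeta_\theta^2\big],\qquad\zeta_\theta=\Big(z-\frac\varepsilon2\ln\frac1\theta\Big)_+.$$

These bounds are proved in Theorem 4.4 and shown to be optimal in Theorem 4.5.

**Remark (interpretation).** The disagreement term is the mass on which the two teams differ, and one expects that mass to be at risk. The switching penalty is mass on which they *agree* and which a blend can still destroy. It accumulates at a constant rate over the scales between $\varepsilon$ and $1$, which explains the logarithm.

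### 4.2 Likelihood Ratios under a Blend

Call $U(u,v)$ *cross-concave* if it is concave along every line whose direction $(d_1,d_2)$ satisfies $d_1d_2\le0$.

**Lemma 4.1 (Blends preserve cross-concave bounds).** Let $U$ be cross-concave and bounded below on $(0,\infty)^2$. For every blended team and all $c,c'>0$,

$$\mathbb E_R\,U(cP/R,\;c'Q/R)\le U(c,c').$$

*Proof.* Attach to each node $h$ the point $(u,v)=(cP(h),c'Q(h))/R(h)$. Chance nodes do not move this point. At a decision node, action $a$ has probability $\pi(a)$ and leads to $(u\,p(a)/\pi(a),\,v\,q(a)/\pi(a))$. These points have barycenter $(u,v)$. In the blend order, their first coordinates are nonincreasing and their second coordinates are nondecreasing.

Merge the last two points into their barycenter. This preserves both monotonicities, and by cross-concavity it does not decrease the weighted sum of $U$. Repeating until one point remains shows that $U(u,v)$ is a supermartingale under $R$. Fatou's lemma completes the proof. ∎

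**Lemma 4.2 (Box functions).** For $0\le a<b$, let $U_{a,b}(u,v)=uv$ on $[a,b]^2$. Elsewhere let it equal

$$\phi(u,v)=\min(au+bv,\;bu+av)-ab.$$

Then $U_{a,b}$ is cross-concave, and it is at least $-ab$ on the positive quadrant.

*Proof.* The function $\phi$ is concave. On the square,

$$\phi-uv=\min\{(u-a)(b-v),\,(v-a)(b-u)\}\ge0,$$

with equality on the boundary. On a line with $d_1d_2\le0$, the product $uv$ is concave. So along such a line, $U_{a,b}$ arises from the concave function $\phi$ by substituting, on at most one interval, a smaller concave function with the same endpoint values. This can only lower the right derivative at the left endpoint and raise the left derivative at the right endpoint. Concavity is therefore preserved. The lower bound is immediate. ∎

**Lemma 4.3 (Excess-mass bound).** For each $\theta\in(0,1]$ there is a function $W_\theta$ such that, for every blended team and all $c,c'>0$,

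$$\sum_\tau\big(R-\min(cP,c'Q)\big)_+\le W_\theta(c,c')+\frac\theta4-\frac{c+c'-2}4+\frac{2+\ln(1/\theta)}4\,\|cP-c'Q\|_1. \tag{3}$$

It satisfies $W_\theta(c,c)=(c-1)^2/(4\theta)$ for $|c-1|\le\theta$, and $W_\theta(c,1)\le0$ for all $c>0$.

*Proof sketch.* Integrate Lemma 4.2 over nested squares around $(1,1)$ and apply Lemma 4.1. The weights are chosen so that the right side of (3), read pointwise, dominates $(1-\min(u,v))_+$. The full proof is in Appendix A.

### 4.3 Performance Guarantees

**Theorem 4.4 (Performance floor).** For every blended team and every score,

$$J_R\ \ge\ \Psi_\varepsilon(z)\ \ge\ \Psi_\varepsilon\big((\max(J_P,J_Q)-\varepsilon)_+\big).$$

Consequently $J_R\ge\max(J_P,J_Q)-\omega(\varepsilon)$, and both $D_{\rm TV}(R,P)$ and $D_{\rm TV}(R,Q)$ are at most $\omega(\varepsilon)$.

*Proof.* Fix $\theta$ and write $\zeta=\zeta_\theta$. If $\zeta=0$, the corresponding bound is trivial. Otherwise set $c=c'=1-\theta+2\theta\zeta$, so that $c>0$ and $|c-1|\le\theta$. The first three terms on the right of (3) sum to $(1+\theta-c)^2/(4\theta)=\theta(1-\zeta)^2$. Hence

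$$\begin{aligned}1-J_R&\le c\sum C(1-f)+\sum(R-cC)_+\\&\le c(1-\varepsilon-z)+\theta(1-\zeta)^2+c\varepsilon\big(1+\tfrac12\ln\tfrac1\theta\big)\\&=c(1-\zeta)+\theta(1-\zeta)^2\\&=1-(1-\theta)\zeta-\theta\zeta^2.\end{aligned}$$

This proves $J_R\ge\Psi_\varepsilon(z)$. The second inequality follows from (1), since $\Psi_\varepsilon$ is nondecreasing.

If $\varepsilon\le1/2$, take $\theta=2\varepsilon$. Then

$$J_R\ge\zeta-\theta/4\ge z-\tfrac\varepsilon2\ln\tfrac e{2\varepsilon}.$$

If $\varepsilon\ge1/2$, take $\theta=1$. Since $z\le1-\varepsilon\le1/2$,

$$J_R\ge z^2\ge z-\varepsilon(1-\varepsilon).$$

In both cases $J_R\ge z+\varepsilon-\omega(\varepsilon)\ge\max(J_P,J_Q)-\omega(\varepsilon)$. Taking the supremum over scores gives the distance bounds. ∎

**Structural properties.**

*Sequence-agnostic stability.* Let $P$ and $Q$ be the teams before and after a SAT stage. Every intermediate team, in any update order, and every rollback of a subset of agents is within $\omega(\varepsilon)$ of both. The last state of an episode has the discounted occupancy as its law. The occupancy shift of [1] is therefore at most $2\omega(\varepsilon)$, with no factor depending on $n$ or $\gamma$.

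*Regression-free upgrades.* For a binary score, call the upgrade *regression-free* if $Q\ge P$ on every successful transcript and $Q\le P$ on every failed one. Then $\varepsilon=J_Q-J_P$ and $z=J_P$. The floor $\Psi_{J_Q-J_P}(J_P)$ thus depends only on the two success rates. A blend loses at most $\omega(\varepsilon)-\varepsilon\le1/4$ against the old team.

*Communication protocols.* For every finite two-party randomized protocol,

$$D_{\rm TV}(\Pi_{xy},\Pi_{x'y})\le\omega\big(D_{\rm TV}(\Pi_{xy},\Pi_{x'y'})\big).$$

Messages of probability zero are handled by continuity, with $\omega(0)=0$. By Theorem 4.5(a), this total variation counterpart of the Pythagorean lemma is optimal.

### 4.4 Matching Envelopes

**Theorem 4.5 (Sharpness).** Let $\varepsilon\in(0,1)$, and let $j_P,j_Q\in[0,1]$ satisfy $|j_P-j_Q|\le\varepsilon$. There is a sequence of finite discounted MDPs with stationary policies, scored by normalized return, along which

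$$D_{\rm TV}(P,Q)\to\varepsilon,\quad J_P\to j_P,\quad J_Q\to j_Q,\quad J_R\to\Psi_\varepsilon\big((\max(j_P,j_Q)-\varepsilon)_+\big).$$

The blended team can be taken to be either of the following:

- (a) a turn-taking team of two agents with binary actions, exactly one of whom has been replaced;
- (b) the Stage-0 projection of a single agent, with a state-independent radius that tends to zero along the sequence.

For a suitable choice of $j_P=j_Q$, the loss $J_P-J_R$ tends to $\omega(\varepsilon)$. For a suitable choice with $j_Q=j_P+\varepsilon$, it tends to $\omega(\varepsilon)-\varepsilon$.

*Proof sketch.* The two agents take turns pushing the likelihood ratios apart, along the points $(1+t,1-t)$. At each step some mass is sent to the diagonal $u=v$, where it contributes nothing to $D_{\rm TV}(P,Q)$. Each scale of $t$ contributes equally to the distance between $R$ and the two teams. For (b), an added waiting action makes the trust region slack at one agent's nodes and binding at the other's. The full proof is in Appendix B.

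### 4.5 Dependence on the Trust-Region Radius

Let $\Gamma(\delta)$ be the supremum of $D_{\rm TV}(R,P)/D_{\rm TV}(Q,P)$ over all instances, where $R$ is the Stage-0 team of radius $\delta$.

**Theorem 4.6 (Amplification by Stage-0).** For $0<\delta\le1$,

$$\Gamma(\delta)\le\tfrac12\ln\tfrac1\delta+9.$$

As $\delta\to0$,

$$\Gamma(\delta)\ge\tfrac12\ln\tfrac1\delta-O\big(\ln\ln\tfrac1\delta\big).$$

In the examples giving the lower bound, replacing the agent outright raises the score. Stage-0 lowers the score by $(\frac12-o(1))\ln\frac1\delta$ times that gain.

*Proof sketch.* Up to an error $O(\varepsilon)$, Stage-0 is an average of teams that follow the new model except at randomly marked nodes. A marked node is reached with probability $O(\varepsilon/\delta)$. Apply Lemma 4.3 at the first marked node, with $\theta=\delta$. The full proof is in Appendix C.

For any fixed instance, $R\to P$ as $\delta\to0$. Theorem 4.6 shows that this convergence is far from uniform: the hard instance depends on $\delta$ and has a long horizon.

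## 5 Algorithm

The amplification comes from letting the multiplier vary between states. The following variant keeps the per-state constraints and uses a single multiplier.

> **Algorithm 1: Stage-0 with a shared multiplier**
>
> **Input:** old agents $p$, new agents $q$, radius $\delta$.
> 1. Choose one $w\in[0,1]$ with $D_{\rm KL}(g_w\|p)\le\delta$ for every upgraded agent at every state.
> 2. Let every upgraded agent play $g_w$ at every state.

By (2), the infimum of the Stage-0 weights is admissible. If $\ln(q/p)$ varies by at most $B$ across the actions at each state, the variance in (2) is at most $B^2/4$. In that case $w=\min(1,\sqrt{8\delta}/B)$ is also admissible.

**Proposition 5.1 (No switching penalty).** Algorithm 1 gives $R\ge\min(P,Q)$ on every transcript. Hence $R$ is within $\varepsilon$ of both teams, and $J_R\ge\max(J_P,J_Q)-\varepsilon$. If the upgrade is regression-free and $w>0$, then $J_R>J_P$.

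*Proof.* Multiplying along a transcript gives

$$R=\frac{P^{1-w}Q^w}{\prod_hZ_h(w)}\ge P^{1-w}Q^w\ge C.$$

So $R$ shares mass at least $1-\varepsilon$ with each team, and $J_R\ge z$. For a regression-free upgrade, $P^{1-w}Q^w\ge P$ on every success. Since $\varepsilon>0$ and $w>0$, the inequality is strict on at least one. ∎

The price is that the most constrained state sets the weight everywhere, so the step toward the new model may be much smaller.

## 6 Numerical Illustration

The values below are computed from the formulas above. We ran no language-model experiments.

| $\varepsilon$ | Earlier bound $\min(1,2\sqrt\varepsilon)$ for subset swaps | Exact bound $\omega(\varepsilon)$ | Loss bound for regression-free upgrades |
|---|---|---|---|
| 0.001 | 0.063 | 0.0046 | 0.0036 |
| 0.01 | 0.200 | 0.0346 | 0.0246 |
| 0.1 | 0.632 | 0.2305 | 0.1305 |
| 0.5 | 1 | 0.7500 | 0.2500 |

Short episodes already come close to these bounds. Take the tree of Appendix B with $\alpha=1/2$, $\theta=1/32$ and $N=5$, which has at most 13 binary decisions per episode. The old team succeeds with probability 44.53%. Replacing both agents is regression-free and raises this to 46.09%. Replacing only the first lowers it to 41.15%. The loss is 3.39 points, against an upper bound of 3.49.

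## 7 Conclusion

A partial upgrade need not behave like anything between the old and new teams. It can stray by a logarithmic factor, and $\omega$ and $\Psi_\varepsilon$ give the exact limits. State-dependent Stage-0 projection attains these limits, while a shared multiplier avoids the logarithm.

The guarantees are informative when the two teams' transcript laws overlap substantially, as may hold for consecutive checkpoints or close distillations. When $\varepsilon\ge\max(J_P,J_Q)$, as one expects for unrelated models with long outputs, Theorem 4.5 shows that these three numbers imply no positive guarantee at all. The second-order term of $\Gamma(\delta)$ remains open.

## Appendix A: Proof of Lemma 4.3

For $u,v>0$, write

$$M=\max(|u-1|,|v-1|),\qquad D=|u-v|,\qquad m=\min(u,v).$$

Then $(u-1)(v-1)=M^2-MD$ and $D-(u+v-2)=2(1-m)$. If $M>1$, then $\max(u,v)=1+M$.

**The integrated function.** For $t>0$, put $V_t=U_{(1-t)_+,\,1+t}-(u+v-1)$. Explicitly,

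$$V_t=\begin{cases}M^2-MD,&M\le t,\\ t^2-tD,&t<M,\ t\le1,\\ tm-M,&1<t<M.\end{cases}$$

Evaluate at $(u,v)=(cP/R,c'Q/R)$. Since $\mathbb E_Ru=c$ and $\mathbb E_Rv=c'$, Lemmas 4.1 and 4.2 give $\mathbb E_RV_t\le V_t(c,c')$.

Let $\mu$ have density $1/(4t^2)$ on $[\theta,1]$ and density $2/(1+t)^3$ on $(1,\infty)$. Its tail $\mu[t,\infty)$ equals $1/(4t)$ for $\theta\le t\le1$ and $(1+t)^{-2}$ for $t\ge1$. Define $W_\theta=\int V_t\,d\mu(t)$. Because $|V_t|\le(2+t)(u+v)+2$, Fubini's theorem gives

$$\mathbb E_RW_\theta\le W_\theta(c,c').$$

Splitting the integral at $t=M$ and $t=1$ yields

$$W_\theta=\begin{cases}\dfrac{M^2-MD}{4\theta},&M\le\theta,\\[2mm]\dfrac M2-\dfrac\theta4-\dfrac D4\Big(1+\ln\dfrac M\theta\Big),&\theta\le M\le1,\\[2mm]\dfrac{1-\theta}4-\dfrac D4\ln\dfrac1\theta+\dfrac{3m-M}4-\dfrac m{1+M},&M>1.\end{cases}$$

**Majorization.** Set

$$G=W_\theta+\frac\theta4-\frac{u+v-2}4+\frac D4\Big(2+\ln\frac1\theta\Big).$$

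Substitution gives

$$G=\begin{cases}\dfrac{M+1-m}2+\dfrac{(\theta-M)^2}{4\theta}+\dfrac D4\Big(1-\dfrac M\theta+\ln\dfrac1\theta\Big),&M\le\theta,\\[2mm]\dfrac{M+1-m}2+\dfrac D4\ln\dfrac1M,&\theta\le M\le1,\\[2mm]1-\dfrac m{1+M},&M>1.\end{cases}$$

In each case $G\ge(1-m)_+$. The first two cases use $M\ge|1-m|$, and the third uses $0<m\le1+M$. The left side of (3) equals $\mathbb E_R(1-m)_+$, and $\mathbb E_RD=\|cP-c'Q\|_1$. Taking expectations proves (3).

**Special values.** The formula for $W_\theta(c,c)$ is the case $M\le\theta$, $D=0$. Each function $c\mapsto V_t(c,1)$ is concave and vanishes near $c=1$, so it is nonpositive. Hence $W_\theta(c,1)\le0$. ∎

## Appendix B: Proof of Theorem 4.5

We first build a finite tree in which zero probabilities are allowed, and then turn it into an MDP.

**Parameters.** Let $z=(\max(j_P,j_Q)-\varepsilon)_+$, so that $j_P,j_Q\in[z,z+\varepsilon]$. Assume for now that $z>0$. For $\alpha\in[0,1-\varepsilon]$, put

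$$\theta=\frac{\varepsilon}{\varepsilon+2\alpha(1-\varepsilon-\alpha)}\in(0,1].$$

The quantity $\alpha+\frac\varepsilon2\ln\frac1\theta$ is continuous in $\alpha$, and equals $0$ and $1-\varepsilon$ at the two endpoints. Choose $\alpha>0$ at which it equals $z$. Set

$$c=1-\theta+2\theta\alpha,\qquad\nu=2\alpha(1-\alpha).$$

The definition of $\theta$ gives $\nu\theta=c\varepsilon$. Fix $N\ge1$, and let $\kappa=\theta^{-1/N}$ and $t_k=\theta\kappa^k$. If $\theta=1$, take $N=0$ and $\kappa=1$.

**The tree.** Nodes carry labels $(u,v)$, starting from $(c,c)$. Agent 1 moves $u$ and agent 2 moves $v$. The probabilities below define $\pi$, and each move in steps 1 and 2 preserves the mean of the label.

1. First $u$, and then $v$, moves to $1+\theta$ with probability $\alpha$ and to $1-\theta$ otherwise. If now $u=v$, the node is a leaf.
2. Suppose the coordinates are $1+t_k$ and $1-t_k$, in either order, with $k<N$.
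   - The larger coordinate falls to $1-t_k$ with probability $\frac{\kappa-1}{\kappa+1}$, giving a leaf. Otherwise it rises to $1+t_{k+1}$.
   - In the latter case, the smaller coordinate rises to $1+t_{k+1}$ with probability $\frac{\kappa-1}{2\kappa}$, giving a leaf. Otherwise it falls to $1-t_{k+1}$.
3. At $(2,0)$, agent 1 acts. Its old policy goes to an *old-only* leaf, and its new policy goes to a *dead* leaf. At $(0,2)$, agent 2 acts. Its old policy goes to a dead leaf, and its new policy goes to a *new-only* leaf.

In steps 1 and 2, let primes denote a child's label. Define $q=\pi$ and $p=\pi u'/u$ at agent 1's nodes. Define $p=\pi$ and $q=\pi v'/v$ at agent 2's nodes. These are distributions because the moves preserve means.

Let $R$ be the team in which only agent 1 is replaced. Throughout steps 1 and 2, $cP=uR$ and $cQ=vR$. In particular, $P=Q$ on all leaves with $u=v$.

Under $R$, level $k$ is reached with probability $\nu\kappa^{-k}$, split equally between the two orders. The old-only leaf therefore has $P$-mass $\nu\theta/c=\varepsilon$ and $Q$-mass zero. The symmetric statement holds for the new-only leaf, and neither team reaches a dead leaf. Hence $D_{\rm TV}(P,Q)=\varepsilon$.

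**Scores.** Give score $1$ to leaves with $u=v>1$. Give $(j_P-z)/\varepsilon$ to the old-only leaf, $(j_Q-z)/\varepsilon$ to the new-only leaf, and $0$ to all others.

The leaves with $u=v=1+t_{k+1}$ have total $R$-mass $\nu\kappa^{-k-1}\frac{\kappa-1}{\kappa+1}$. Writing $z_N=\sum Cf$, we obtain

$$J_R=\alpha^2+\frac{\nu(1-\theta)}{\kappa+1},\qquad c\,z_N=J_R+\theta\alpha^2+\nu\theta N\,\frac{\kappa-1}{\kappa+1}. \tag{4}$$

As $N\to\infty$, we have $\kappa\to1$ and $N\frac{\kappa-1}{\kappa+1}\to\frac12\ln\frac1\theta$. Thus

$$J_R\to(1-\theta)\alpha+\theta\alpha^2,\qquad z_N\to\alpha+\tfrac\varepsilon2\ln\tfrac1\theta=z.$$

When $\theta=1$, these are equalities. It follows that $J_P\to j_P$ and $J_Q\to j_Q$. Since $\alpha=\zeta_\theta$, the limit of $J_R$ is at most $\Psi_\varepsilon(z)$.

**Realization (a).** Mix $p$ and $q$ with a vanishing amount of the uniform distribution, so that all probabilities are positive. Use the nodes as states. Make each leaf absorbing, with reward equal to its score, and give zero reward elsewhere.

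As $\gamma\to1$, a leaf is reached before stopping with probability tending to one. The scores and the total variation distance therefore converge to those of the tree. Theorem 4.4 then forces the limit of $J_R$ to equal $\Psi_\varepsilon(z)$.

**Realization (b).** Fix the tree with positive probabilities. It has depth $d=2N+3$; denote its distance $D_{\rm TV}(P,Q)$ by $\varepsilon'$. Fix $\delta\in(0,1)$. Give every node to a single agent, and add an action *wait* that leaves the state unchanged:

- At former nodes of agent 1, both models wait with probability $1-\eta$.
- At former nodes of agent 2, the old model waits with probability $\delta$ and the new model with probability $\eta$.

Conditional on not waiting, the models act as before. Call them $p'$ and $q'$, and let $\eta\to0$.

At nodes of the first kind, $D_{\rm KL}(q'\|p')=\eta D_{\rm KL}(q\|p)\le\delta$ for small $\eta$. Stage-0 therefore returns $q'$.

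At nodes of the second kind, $g_w(\text{wait})\to0$ for every fixed $w>0$. Data processing gives

$$\liminf_{\eta\to0}D_{\rm KL}(g_w\|p')\ge-\ln(1-\delta)>\delta.$$

By (2), the Stage-0 weight tends to $0$. Conditional on not waiting, its action law tends to $p$. The leaf law of the Stage-0 team therefore tends to $R$, while those of the two models remain $P$ and $Q$.

Couple the two models' leaves optimally, and use identical waiting times at nodes of the first kind. Their transcripts then differ only if the leaves differ or a wait occurs at a node of the second kind. Hence

$$\varepsilon'\le D_{\rm TV}(P',Q')\le\varepsilon'+d(\delta+\eta). \tag{5}$$

Discount as in (a), and choose $\delta$ so that $d\delta\to0$. This proves (b).

**Remaining claims.** If $z=0$, run the construction with a small $z'>0$ in place of $z$ and with targets $j_P+z'$ and $j_Q+z'$. The limit of $J_R$ is at most $z'$. Let $z'\to0$.

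To attain $\omega$, take $\alpha=\min(\frac12,1-\varepsilon)$, so that $\theta=\min(2\varepsilon,1)$. The limits above give $z-J_R\to\omega(\varepsilon)-\varepsilon$. Now choose $j_P=j_Q=z+\varepsilon$ for the first claim, and $j_P=z$, $j_Q=z+\varepsilon$ for the second. With the second choice, the unperturbed tree is exactly regression-free. ∎

## Appendix C: Proof of Theorem 4.6

**Upper bound.** Let $w_h$ be the Stage-0 weight at decision node $h$. Put $\chi_h(w)=-\ln Z_h(w)$, and let $X(\tau)=\sum_h\chi_h(w_h)$, summed over the decision nodes of $\tau$.

*Step 1: two bounds involving $X$.* Each $\chi_h$ is concave and vanishes at $0$ and $1$, so $0\le\chi_h(w)\le2\chi_h(\frac12)$. The team that plays $g_{1/2}$ everywhere has law

$$\sqrt{PQ}\,\exp\Big(\sum_h\chi_h(\tfrac12)\Big)\ge C\,(1+X/2).$$

Summing over transcripts gives

$$\sum_\tau CX\le2\varepsilon. \tag{6}$$

Also, $\chi_h(w)=(1-w)D_{\rm KL}(g_w\|p)+wD_{\rm KL}(g_w\|q)$, and the constraint is binding whenever $w_h<1$. So along every transcript,

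$$\sum_h(1-w_h)\le X/\delta. \tag{7}$$

*Step 2: passing to arithmetic mixtures.* Let $A$ be the law of the team that plays $(1-w_h)p+w_hq$. The AM–GM inequality gives $A\ge Re^{-X}$.

Apply Theorem 4.4 with $\theta=1$ to the score $f=e^{-X}$. By (6), this score has $z\ge1-3\varepsilon$. Hence $\mathbb E_Re^{-X}\ge z^2\ge2z-1\ge1-6\varepsilon$, and so

$$\sum(R-A)_+\le6\varepsilon. \tag{8}$$

*Step 3: random marking.* Mark each decision node $h$ of the tree independently with probability $1-w_h$. For a marking $\xi$, let $R_\xi$ play $p$ at marked nodes and $q$ elsewhere. Then $A=\mathbb E_\xi R_\xi$.

Fix $\xi$, and let $h$ be a marked node with no marked ancestor. Then $R_\xi(h)=Q(h)$. Apply (3) to the three laws conditioned on reaching $h$, with $c=P(h)/Q(h)$, $c'=1$ and $\theta=\delta$. Using $W_\delta(c,1)\le0$ and multiplying by $Q(h)$ gives

$$\sum_{\tau\ni h}(R_\xi-C)_+\le\frac\delta4Q(h)+\frac{Q(h)-P(h)}4+\frac{2+\ln(1/\delta)}4\sum_{\tau\ni h}|P-Q|.$$

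On a transcript with no marked node,

$$(R_\xi-C)_+=(Q-P)_+\le\tfrac14(Q-P)+\tfrac34|Q-P|.$$

Sum over all such nodes and all such transcripts. The signed terms cancel, leaving

$$\sum(R_\xi-C)_+\le\frac\delta4\,Q(\text{a marked node is reached})+\frac{3+\ln(1/\delta)}2\,\varepsilon.$$

By (6) and (7), the mean over $\xi$ of the probability on the right is at most

$$\mathbb E_Q\min(1,X/\delta)\le\varepsilon+2\varepsilon/\delta.$$

Convexity now gives $\sum(A-C)_+\le(\frac94+\frac12\ln\frac1\delta)\varepsilon$. Together with (8),

$$D_{\rm TV}(R,P)\le\sum(R-C)_+\le\big(\tfrac12\ln\tfrac1\delta+9\big)\varepsilon.$$

**Lower bound.** Let $L=\ln(1/\delta)$ be large. Use the tree of Appendix B with

$$\alpha=\tfrac12,\qquad\theta=\delta L^3,\qquad N=\lceil L^2\rceil,$$

so that $c=1$ and $\varepsilon=\theta/2$. Score the old-only leaf $0$ and the new-only leaf $1$. Then $J_Q-J_P=\varepsilon$, and (4) gives

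$$\frac{J_P-J_R}{\varepsilon}=\frac12+N\tanh\frac{\ln(1/\theta)}{2N}=\frac L2-O(\ln L).$$

Apply realization (b) with this $\delta$, letting the uniform perturbation, $\eta$ and $1-\gamma$ tend to zero. By (5), the two models are in the limit at distance at most

$$\varepsilon+(2N+3)\delta=\varepsilon\,(1+O(1/L)).$$

Since $D_{\rm TV}(R,P)\ge J_P-J_R$, we conclude that $\Gamma(\delta)\ge L/2-O(\ln L)$. ∎
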